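# Data recoding between unrelated populations under exponential tilting of a latent variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two databases may record the same latent outcome on different categorical scales. Transport methods for recoding rely on that outcome behaving identically in both, marginally or given common covariates. We show that this requirement can be dropped in a semiparametric model. Given the covariates, the latent variable has density proportional to $\rho(v)e^{\theta v}$. The baseline $\rho$ is unknown, continuous, has all exponential moments, and is common to the two databases. The index $\theta$ is an unknown function of the covariates, and both may differ between the databases.

Consider ordinal scales with at least three categories, cutpoints outside a null set, and index values that have an accumulation point. We prove that one database determines the baseline, the cutpoints and the index, up to a change of origin, unit and tilt. The recoding is then identified if and only if $\rho$ is not a Gaussian density times a periodic function. For a bounded latent vector of any dimension $d\ge2$, coded for instance by a grid with three levels per coordinate, we prove the analogous determination for almost every baseline when the index has a density. In the identified scalar case, we give a consistent estimator for countable covariates and compact classes of baselines. For log-polynomial baselines of degree at least four, finitely many covariate values allow root-$n$ estimation at almost every parameter.

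**Keywords.** Variable recoding; Statistical matching; Scale linking; Identifiability; Density ratio model; Entire functions.

## 1 Introduction

Surveys often measure one trait with different scales. A database $A$ contains covariates and an outcome $Y$, a database $B$ contains covariates and an outcome $Z$, and no subject belongs to both. To merge them, one needs the distribution of $Z$ in base $A$ given $Y$ and the covariates.

Garès and Omer [11] compute this distribution by optimal transport. They assume that the covariates are common and that

$$
\mathbb P(Y^A=y\mid X^A=x)=\mathbb P(Y^B=y\mid X^B=x),\qquad
\mathbb P(Z^A=z\mid X^A=x)=\mathbb P(Z^B=z\mid X^B=x). \tag{1}
$$

This assumption supplies the marginal of the transport problem that is missing in base $A$. They note that it cannot be tested, observe large errors when it is seriously violated, and leave that situation for future research.

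The difficulty is familiar in the comparison of self-rated health across countries. If one population chooses the top category more often, it may be healthier, or its top category may start lower. The two explanations are usually separated with additional material, such as anchor items or vignettes [16, 24].

We ask whether the two databases alone can separate them. We replace (1) by the assumption that all conditional distributions of the latent variable are exponential tilts of one unknown density. Neither assumption implies the other. Ours imposes no relation between the covariates of the two databases or between their effects, and no parametric form on those effects or on the density.

Our main contribution is that a single ordinal outcome then determines the whole latent model (Theorem 1). This holds for every continuous baseline with all exponential moments. It needs three categories, a second cutpoint outside a countable set, and index values that accumulate. Under these conditions we describe all recodings compatible with the data. There is exactly one, unless the baseline is a Gaussian density times a periodic function (Theorem 2). The usual Gaussian threshold model, in which the problem has no solution, is therefore exceptional in this class. Theorem 3 extends the determination to bounded latent vectors, for sufficiently fine convex codings and almost every baseline.

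Section 2 defines the model. Section 3 reviews earlier work and states the classical results that we use. Ordinal scales are treated in Section 4, latent vectors in Section 5, and estimation in Section 6.

## 2 Definition of the problem and notations

### 2.1 The latent variable model

A *baseline* is a function $\rho$ on $\mathbb R^d$ that is positive and continuous on an open convex set $D$, vanishes outside $D$, and satisfies

$$
L(\theta)=\int e^{\langle\theta,v\rangle}\rho(v)\,dv<\infty,\qquad\forall\theta\in\mathbb R^d .
$$

When $d\ge2$, we also require $D$ and $\rho$ to be bounded. We write $P_\theta$ for the distribution with density $e^{\langle\theta,v\rangle}\rho(v)/L(\theta)$.

A *coding* is a partition of $D$, up to boundaries, into convex cells $C_1,\dots,C_k$ with nonempty interiors. When $d=1$, the cells are numbered from left to right, so a coding is an ordinal scale with cutpoints $a_1<\dots<a_{k-1}$ in $D$.

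In base $E\in\{A,B\}$, a subject has covariates $X^E$, with values in an arbitrary measurable space, and a latent variable $V^E$ such that

$$
V^E\mid X^E=x\ \sim\ P_{\theta^E(x)}. \tag{2}
$$

The *index* $\theta^E$ is any measurable function. The outcome $Y^E$ is the label of the cell that contains $V^E$ in a first coding, with $k$ cells. The outcome $Z^E$ is its label in a second coding, with $\ell$ cells and, when $d=1$, cutpoints $b_1<\dots<b_{\ell-1}$. We observe $(X^A,Y^A)$ and $(X^B,Z^B)$. The dimension $d$ is given. The domain, the baseline, both codings and both indices are unknown.

The recoding is *identified* if every model of this form with the same observed distributions gives the same distribution of $(X^A,Y^A,Z^A)$.

**Remark 1.** *When $d=1$, the table of $(Y^A,Z^A)$ given $X^A=x$ is the monotone coupling of its marginals, which is the optimal transport plan for the cost $(y-z)^2$. The whole problem is thus to find the marginal of $Z^A$ without (1).*

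### 2.2 Transforms and equivalent representations

For a coding $(C_y)$, we set

$$
f_y(\theta)=\int_{C_y}e^{\langle\theta,v\rangle}\rho(v)\,dv,\qquad p_y=f_y/L .
$$

The functions $f_y$ and $L$ are entire on $\mathbb C^d$, with $\langle\cdot,\cdot\rangle$ extended bilinearly. They are positive on $\mathbb R^d$, and $\mathbb P(Y=y\mid X=x)=p_y(\theta(x))$.

A *representation* of one database is a triple $(\rho,(C_y),\theta)$. Let $S(v)=\alpha v+\beta$ be an invertible affine map, increasing if $d=1$, and let $\kappa\in\mathbb R^d$ and $c>0$. The representation given by

$$
\tilde\rho(Sv)=c\,e^{\langle\kappa,v\rangle}\rho(v),\qquad \tilde C_y=S(C_y),\qquad \alpha^{T}\tilde\theta(X)+\kappa=\theta(X)\ \text{ a.s.} \tag{3}
$$

describes the same subjects through the latent variable $SV$. We call it *equivalent* to the first. Applying one such transformation to both databases leaves the recoding unchanged. We call $S$ a *symmetry* of $\rho$ if the first equation of (3) holds with $\tilde\rho=\rho$ for some $c$ and $\kappa$.

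## 3 State of the art and analytic tools

### 3.1 Recoding, linking and latent variables

Statistical matching usually treats both files as samples from one population [6]. The transport method of [10] assumes equal outcome distributions, and [11] weakens this to (1). The Schrödinger bridge of Koo, Lim and Sohn [17] also works within one population. It recovers Gaussian joint distributions for a suitable cost and a tuning parameter that depends on the unobserved association.

Across populations, a shift of the latent trait is ordinarily confounded with a shift of the thresholds. Wallin and Huang [24] review this ambiguity and its resolution by anchors or by sparsity across several items. Bond and Lang [3] show how strongly comparisons of ordinal answers depend on the latent distribution that is assumed.

Model (2) is the density ratio model [1], also called the proportional likelihood ratio model [18, 19]. In those works $V$ is observed. Khemakhem et al. [15] identify latent conditional exponential families through an injective observation map, whereas our observation takes finitely many values. For binary item responses without covariates, Cui and Xu [5] prove that exact identification fails almost everywhere when the latent distribution is unknown. We know of no earlier result that identifies a nonparametric baseline and an unknown index in (2) from one categorical outcome.

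The exceptional role of the Gaussian recalls Reiersøl's theorem on errors in variables [20]. The short classification of symmetries in Theorem 2 is in the spirit of Ferguson [9].

### 3.2 Results from complex analysis

An entire function $g$ of one variable has *exponential type* if $\log\max_{|\zeta|=R}|g|\le CR$ for large $R$. It has *type zero* if this holds for every $C>0$. We use the following results.

**(F1)** A continuous function on an open subset of $\mathbb C^d$ that is holomorphic outside its zero set is holomorphic (Radó; see [21]).

**(F2)** Let $g\not\equiv0$ have exponential type [2].

- (a) An entire quotient of two such functions has exponential type.
- (b) If $g$ is bounded on the four rays $\arg\zeta=\pm\pi/4,\pm3\pi/4$, it is constant.
- (c) If $g$ has type zero and is bounded on $\mathbb R$, it is constant.
- (d) $\limsup_{t\to+\infty}t^{-1}\log|g(t)|+\limsup_{t\to+\infty}t^{-1}\log|g(-t)|\ge0$.
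- (e) If $g(0)\ne0$, the mean of $(\log|g|)^2$ on the disc $|\zeta|\le R$ is $O(R^2)$. This is local $L^2$ compactness of subharmonic functions [13, Section 3.2], applied to $R^{-1}\log|g(R\zeta)|$.

**(F3)** Let $\chi$ be entire and nonconstant, with Nevanlinna characteristic $T(R)$ and integrated counting functions $N(R,z)$. For distinct $z_1,\dots,z_\nu\in\mathbb C$,

$$
(\nu-1)T(R)\le\sum_jN(R,z_j)+o(T(R))
$$

outside a set of $R$ of finite length. Moreover, $\log\max_{|\zeta|=R}|\chi|\le3T(2R)$ [12].

We also need two elementary lemmas.

**Lemma 1.** *Let $G\subset\mathbb C^d$ be open, and let $\Gamma_0$ be a nonempty closed analytic subset of $G\times\mathbb C^d$ of pure dimension $d$. Assume that its fibres over $G$ are discrete, and that only countably many have more than one point. Then $\Gamma_0$ is the graph of a holomorphic map $\chi$ on an open set $\Omega\subset G$, and $|\chi|\to\infty$ at every point of $G\cap\partial\Omega$.*

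*Proof.* By the local parametrization theorem [4, Section 3], near each of its points $\Gamma_0$ is a finite branched cover of an open subset of $G$. A cover of degree at least two, or two points in one fibre, would give uncountably many fibres with several points. Hence $\Gamma_0$ is a holomorphic graph over an open set. A finite limit point of $\chi$ at $s\in G$ would give a point of $\Gamma_0$ over $s$, so that $s\in\Omega$. □

**Lemma 2.** *Let $w$ be bounded, measurable and zero outside a compact interval with right endpoint $c$. Then $\zeta e^{-c\zeta}\int e^{\zeta t}w(t)\,dt$ is bounded on the rays $\arg\zeta=\pm\pi/4$. It tends to $w(c-)$ along them if this limit exists.*

*Proof.* For $\zeta=re^{i\varphi}$, the expression equals $\int_0^\infty e^{i\varphi}\exp(-e^{i\varphi}\tau)\,w(c-\tau/r)\,d\tau$. Both claims follow by domination. □

## 4 Recoding of ordinal scales

In this section, $d=1$ and $k,\ell\ge3$.

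### 4.1 Regular cutpoints

We call a scale *regular* for $\rho$ if:

- **(R1)** the functions $f_1,f_2,L$ have no common complex zero, so that $F=[f_1:f_2:L]$ maps $\mathbb C$ to the projective plane;
- **(R2)** only countably many pairs $\theta\ne\theta'$ in $\mathbb C$ satisfy $F(\theta)=F(\theta')$.

**Proposition 1.** *For every baseline and every $a_1$, the scale is regular for all but countably many values of $a_2$, whatever the other cutpoints.*

*Proof.* The functions $f_1$ and $L$ do not depend on $a_2$. For $\theta\ne\theta'$ and $(c,c')\ne(0,0)$, the function

$$
a_2\mapsto cf_2(\theta)-c'f_2(\theta') \tag{4}
$$

has derivative $\rho(a_2)(ce^{\theta a_2}-c'e^{\theta'a_2})$, whose zeros are isolated. Any other zero of (4) is isolated, so (4) has countably many zeros.

Apply this with $c'=0$ at each of the countably many zeros of $f_1$. After discarding countably many $a_2$, we obtain (R1).

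The map $F$ is nonconstant, so its fibres are countable. The pairs with $F(\theta)=F(\theta')$ and $L(\theta)L(\theta')=0$ are therefore countable. All other pairs in (R2) belong to

$$
W=\{(\theta,\theta'):\theta\ne\theta',\ L(\theta)L(\theta')\ne0,\ p_1(\theta)=p_1(\theta')\}.
$$

This is an analytic curve, possibly empty, in an open subset of $\mathbb C^2$, and it does not depend on $a_2$. Choose a point in each of its countably many irreducible components. By (4), we can discard countably many $a_2$ so that $p_2(\theta)\neq p_2(\theta')$ at every chosen point. The equation $p_2(\theta)=p_2(\theta')$ then has countably many solutions in $W$. □

### 4.2 Determination of the latent scale from one database

We call an index *rich* if the support of the distribution of $\theta(X)$ has a finite accumulation point. Its range may be arbitrarily short.

**Theorem 1.** *Suppose that a database has a representation with a regular scale and a rich index. Then every representation that gives the same distribution of $(X,Y)$ is equivalent to it.*

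The second representation is not assumed regular. The data give the curve $\theta\mapsto(p_y(\theta))_y$ but not its parametrization, and we show that only affine reparametrizations are possible. Step 2 below is related to the theory of common factors of entire functions [8]. The zero counting in Step 3 follows an idea of Edrei and Fuchs [7].

*Proof.* Objects of the second representation carry a tilde.

*Step 1: a real reparametrization.* We have $p_1'(\theta)=\operatorname{Cov}_\theta(\mathbb 1_{\{V\le a_1\}},V)<0$, and $p_1$ has limits $1$ at $-\infty$ and $0$ at $+\infty$. Hence $\chi=p_1^{-1}\circ\tilde p_1$ is an increasing analytic diffeomorphism of $\mathbb R$, and $\theta(X)=\chi(\tilde\theta(X))$ almost surely. The analytic functions $p_y$ and $\tilde p_y\circ\chi^{-1}$ agree on the support of $\theta(X)$. By richness,

$$
\tilde p_y=p_y\circ\chi\quad\text{on }\mathbb R,\qquad\forall y. \tag{5}
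$$

*Step 2: $\chi$ is entire.* Let $\tilde F=[\tilde f_1:\tilde f_2:\tilde L]$, with common zeros divided out, and let

$$
\Gamma=\{(s,\theta)\in\mathbb C^2:\tilde F(s)=F(\theta)\}.
$$

This analytic set has discrete fibres over $s$. By (5), it contains the graph of the holomorphic extension of $\chi$ to a neighbourhood of $\mathbb R$. By (R2), and because $\tilde F$ has countable fibres, only countably many fibres of $\Gamma$ have several points. Lemma 1, applied to the union of the one-dimensional components of $\Gamma$, extends $\chi$ to an open set $\Omega$ with $|\chi|\to\infty$ on $\partial\Omega$.

Suppose that $s_1\in\partial\Omega$. On a small disc around $s_1$, the function equal to $1/\chi$ in $\Omega$ and to $0$ elsewhere is holomorphic by (F1). It is not identically zero, so $\chi$ has a pole at $s_1$. The image under $\chi$ of any punctured neighbourhood of $s_1$ then contains all $\theta$ of large modulus. Hence $F(\theta)\to\tilde F(s_1)$ as $|\theta|\to\infty$. This is impossible, since $F$ tends to $[1:0:1]$ at $-\infty$ and to $[0:0:1]$ at $+\infty$.

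Thus $\Omega=\mathbb C$. By (R1), there is an entire function $\lambda$ with

$$
(\tilde f_1,\tilde f_2,\tilde L)=\lambda\cdot(f_1\circ\chi,\ f_2\circ\chi,\ L\circ\chi). \tag{6}
$$

*Step 3: $\chi$ is affine.* Let $f_+=L-f_1-f_2$. Positivity of $\rho$ near the cutpoints gives

$$
\begin{aligned}
&\theta^{-1}\log f_1\to a_1,\quad \theta^{-1}\log f_2\to a_2 &&\text{as }\theta\to+\infty,\\
&\theta^{-1}\log f_2\to a_1,\quad \theta^{-1}\log f_+\to a_2 &&\text{as }\theta\to-\infty.
\end{aligned} \tag{7}
$$

The functions $f_2$ and $\tilde f_2$ have exponential type, because their cells are bounded. If $f_2$ had finitely many zeros, Hadamard's theorem would make it a polynomial times an exponential. This contradicts (7), so it has infinitely many.

Take distinct zeros $z_1,\dots,z_\nu$ of $f_2$, with $\nu\ge3$. By (6), every solution of $\chi(s)=z_j$ is a zero of $\tilde f_2$ of at least the same multiplicity. Jensen's formula for $\tilde f_2$ gives $\sum_jN(R,z_j)\le CR$ for $R\ge1$, where $C$ does not depend on $\nu$. By (F3) and the monotonicity of $T$,

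$$
\limsup_{R\to\infty}T(R)/R\le C/(\nu-2).
$$

Since $\nu$ is arbitrary, $\chi$ has type zero.

Now apply (7) in both representations, to the ratios $f_2/f_1$ at $+\infty$ and $f_+/f_2$ at $-\infty$. With (5), we obtain

$$
\chi(s)/s\to\alpha:=\frac{\tilde a_2-\tilde a_1}{a_2-a_1}\qquad\text{as }s\to\pm\infty .
$$

By (F2c), $(\chi(s)-\chi(0))/s$ is constant. Hence $\chi(s)=\alpha s+\kappa$.

*Step 4: $\lambda$ is constant.* Replace the second representation by an equivalent one with $\tilde a_1=a_1$ and $\tilde a_2=a_2$, so that $\alpha=1$. A further tilt gives $\kappa=0$.

Then $\lambda=\tilde f_2/f_2$ has exponential type by (F2a). Both baselines are positive and continuous on $[a_1,a_2]$. Lemma 2 at $a_2$, and its mirror image at $a_1$, show that $\lambda$ is bounded on the four rays of (F2b). So $\lambda$ is a constant $c$, and $\tilde L=cL$. Uniqueness of Laplace transforms gives $\tilde\rho=c\rho$. Equation (5) at $0$ shows that the remaining cutpoints agree, and Step 1 shows that the indices agree. □

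### 4.3 Characterization of the identified recodings

**Theorem 2.** *Assume that both scales are regular for $\rho$ and that both indices are rich. The recoding is identified if and only if $\rho$ is not of the form*

$$
\rho(v)=e^{-\sigma v^2+cv}\,\Pi(v),\qquad v\in\mathbb R,\quad\sigma>0,\quad\Pi\text{ periodic}. \tag{8}
$$

*In case (8), the compatible recodings are exactly those obtained by translating all the cutpoints $b_z$ by a common period of $\Pi$.*

*Proof.* Consider a second model with the same observed distributions. By Theorem 1 in base $A$, after a transformation (3) it has the same $\rho$, $a$ and $\theta^A$ as the true model. By Theorem 1 in base $B$, its other cutpoints are $S(b_z)$ for a symmetry $S$ of $\rho$. Conversely, every symmetry gives a compatible model, with the index of base $B$ changed as in (3).

It remains to find the symmetries. Let $\rho(\alpha v+\beta)=c_0e^{\kappa v}\rho(v)$ with $\alpha>0$. If $\alpha\ne1$, choose $\theta_0$ with $\alpha\theta_0+\kappa=\theta_0$. For $V\sim P_{\theta_0}$, the variable $\alpha V+\beta$ then also has distribution $P_{\theta_0}$. Comparing variances gives a contradiction.

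If $\alpha=1$ and $\beta\ne0$, then $D=\mathbb R$ and $\log\rho(v+\beta)-\log\rho(v)$ is affine in $v$. Subtracting from $\log\rho$ a polynomial of degree at most two with the same increments leaves a continuous $\beta$-periodic function. Integrability forces the quadratic coefficient to be negative, which gives (8). Conversely, under (8), the translation by $\beta$ is a symmetry exactly when $\log\Pi(v+\beta)-\log\Pi(v)$ is affine. Since $\log\Pi$ is bounded, this means that $\beta$ is a period.

Finally, a nonzero translation of $b_1$ changes $\mathbb P(Z^A=1)$, and hence the recoding. □

Outside case (8), the proof determines the latent distributions of both populations on one scale. If the covariates happen to be common, (1) is equivalent to $\theta^A=\theta^B$. Within the model, the observed distributions therefore decide whether (1) holds.

**Remark 2** (None of the conditions can be removed)**.**

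- *With a binary scale, the recoding is never identified. If $k=2$, any other cutpoint $\tilde a_1$ reproduces base $A$ with a suitable index. Yet $\mathbb P(Z^A=1\mid Y^A=1)$ equals one exactly when $\tilde a_1\le b_1$. The case $\ell=2$ is symmetric.*
- *If $\theta^B$ is constant, any other constant reproduces base $B$ after the cutpoints $b_z$ are moved.*
- *Theorem 1 can fail at exceptional cutpoints. On $D=(0,3)$ with cutpoints $1$ and $2$, every $1$-periodic baseline gives $(p_1,p_2,p_3)\propto(1,e^\theta,e^{2\theta})$.*

**Remark 3.** *The scenarios Sa of [11] violate (1). Given their undiscretized covariates, they follow (2) with a Gaussian baseline. They thus fall in case (8), with every translation allowed.*

## 5 Recoding of a latent vector

Many instruments describe several traits at once. We now take $d\ge2$, so that the covariates act through $d$ unknown indices. Let $h_y(u)=\sup_{v\in C_y}\langle u,v\rangle$. We call a coding *separating* if:

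- the closure of one cell, say $C_1$, lies in $D$;
- for every $u\ne0$, at least $2d+1$ cells satisfy $h_y(u)>\min_{y'}h_{y'}(u)$.

For example, a box cut into at least three intervals along each coordinate is separating. Indeed, if $u_i\ne0$, all cells whose $i$-th interval is not the minimizing one exceed the minimum. There are at least $2\cdot3^{d-1}\ge2d+1$ of them.

### 5.1 Generic baselines

We use "almost every baseline" in the sense of prevalence [14]: a property must hold almost surely after a fixed random perturbation of *any* baseline. Let $(v_i)_{i\ge1}$ be dense in the union of the interiors of the cells, and set

$$
\phi_{i,n}(v)=2^{-i}n^{-2}\,(1-2n|v-v_i|)_+ ,\qquad \Xi=\sum_{i,n}\xi_{i,n}\phi_{i,n}.
$$

The sum is over the pairs for which the support of $\phi_{i,n}$ lies in the interior of one cell. The $\xi_{i,n}$ are independent and uniform on $[0,1]$. The function $\Xi$ is continuous, with $0\le\Xi\le2$. We also define

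$$
Q(\theta)=-\sum_j\theta_j^2,\qquad \Lambda(\theta)=\log\frac{\max_y|f_y(\theta)|}{\min_y|f_y(\theta)|}.
$$

**Proposition 2.** *Consider a separating coding, any baseline $\rho_0$ on $D$, and $\varepsilon>0$. Almost surely, the vector $f=(f_y)$ of the baseline $\rho=\rho_0+\varepsilon\Xi$ satisfies:*

1. *$f(\theta)\neq0$ for all $\theta\in\mathbb C^d$;*
2. *$f/f_1$ is injective on $\{f_1\ne0\}$;*
3. *there is a constant $K$ such that, wherever no $f_y$ vanishes,*
$$
|\theta|^2\le2\operatorname{Re}Q(\theta)+K(1+\Lambda(\theta))^2. \tag{9}
$$

*Proof.* The functions $f_y$ depend on disjoint sets of coefficients, so they are independent. Fix $\theta\ne\theta'$ and $(c,c')\ne(0,0)$. The function $ce^{\langle\theta,v\rangle}-c'e^{\langle\theta',v\rangle}$ is nonzero at some $v_i\in C_y$, so its integral against some $\phi_{i,n}$ is nonzero. Hence

$$
cf_y(\theta)-c'f_y(\theta')\ne0\quad\text{almost surely}. \tag{10}
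$$

Let $W_j$ be the set of pairs $\theta\ne\theta'$ in $\{f_1\ne0\}$ at which $f_2/f_1,\dots,f_j/f_1$ take equal values. Given $f_1,\dots,f_{j-1}$, choose a point in each irreducible component of $W_{j-1}$. By (10), almost surely none of these points lies in $W_j$, so the dimension drops. Since $\dim W_1=2d$ and $k\ge2d+2$, the set $W_k$ is empty. The event $\{W_k\ne\emptyset\}$ is $\sigma$-compact, so Fubini's theorem applies and gives claim 2. The same argument with the sets $\{f_1=\dots=f_j=0\}$ gives claim 1.

We turn to claim 3. By compactness, there is $\Delta>0$ such that, for every $u$, at least $2d+1$ cells satisfy

$$
h_y(u)\ge\min_{y'}h_{y'}(u)+\Delta|u|. \tag{11}
$$

The functions $g_y(\theta)=|f_y(\theta)|e^{-h_y(\operatorname{Re}\theta)}$ are bounded and Lipschitz on $\mathbb C^d$, with deterministic constants, because $D$ is bounded. Let $\delta=\Delta/(8(2d+1))$. In each cell, choose finitely many centres $v_i$ such that $\max_i\langle u,v_i\rangle\ge h_y(u)-\delta|u|$ for all $u$.

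Since $\operatorname{Re}e^z>1/2$ for $|z|\le1/2$, these centres satisfy, for large $n$ and $|\theta|\le n$,

$$
\Big|\int e^{\langle\theta,v\rangle}\phi_{i,n}(v)\,dv\Big|\ge c\,n^{-d-2}e^{\langle\operatorname{Re}\theta,v_i\rangle}.
$$

Conditioning on all coefficients but one, we obtain for each such $\theta$ and all $t>0$

$$
\mathbb P(g_y(\theta)\le t)\le Cn^{d+2}e^{\delta n}\,t .
$$

Let $t_n=e^{-\Delta n/4}$. Let $\mathcal E_n$ be the event that, at some $\theta$ with $|\theta|\le n$, at least $2d+1$ cells have $g_y(\theta)\le t_n$. On this event, the same cells have $g_y\le Ct_n$ at a point of a fixed $t_n$-net of the ball. By independence,

$$
\mathbb P(\mathcal E_n)\le C(n/t_n)^{2d}\,(n^{d+2}e^{\delta n}t_n)^{2d+1}\le C n^{C}e^{-\Delta n/8}.
$$

Almost surely, only finitely many $\mathcal E_n$ occur.

Take $\theta$ large with $|\operatorname{Re}\theta|\ge|\theta|/2$, and let $n=\lceil|\theta|\rceil$. One of the cells satisfying (11) at $u=\operatorname{Re}\theta$ has $g_y(\theta)>t_n$. Comparing it with the minimizing cell gives

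$$
\Lambda(\theta)\ge\Delta|\theta|/2-\Delta n/4-C\ge\Delta|\theta|/4-C'.
$$

Since $\Lambda\ge0$, it follows that $|\theta|\le C''(1+\Lambda(\theta))$ whenever $|\operatorname{Re}\theta|\ge|\theta|/2$. Now $\operatorname{Re}Q(\theta)=|\theta|^2-2|\operatorname{Re}\theta|^2$. This is always at least $-|\theta|^2$, and it is at least $|\theta|^2/2$ when $|\operatorname{Re}\theta|\le|\theta|/2$. Both cases give (9). □

### 5.2 Determination of the latent model

**Theorem 3.** *Let $d\ge2$. Consider a separating coding and a baseline with properties 1–3 of Proposition 2. Assume that the distribution of $\theta(X)$ is not carried by a Lebesgue null set. Then every $d$-dimensional representation that gives the same distribution of $(X,Y)$ is equivalent to this one.*

*If these assumptions hold in both databases and the identity is the only symmetry of $\rho$, the recoding is identified.*

Step 2 of Theorem 1 does not extend directly, since a holomorphic map into $\mathbb C^d$ can tend to infinity along a large boundary. Inequality (9) takes its place.

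*Proof. Step 1: a holomorphic reparametrization.* Let $G$ be the connected open set where no $\tilde f_y$ vanishes. It contains $\mathbb R^d$. Let

$$
\Gamma=\{(s,\theta)\in G\times\mathbb C^d:\ \tilde f_y(s)f_{y'}(\theta)=\tilde f_{y'}(s)f_y(\theta),\ \forall y,y'\}.
$$

On $\Gamma$, property 1 shows that $f(\theta)$ is a nonzero multiple of $\tilde f(s)$. Hence $\Lambda(\theta)=\tilde\Lambda(s)$ there. By property 2, each fibre over $G$ has at most one point.

Almost surely, $(\tilde\theta(X),\theta(X))\in\Gamma$. The real points of $\Gamma$ therefore project onto a set of $\theta$ of positive measure. A complex manifold of dimension $j$ is locally a graph over $j$ coordinates, so its real points lie locally in a smooth image of $\mathbb R^j$. Consequently $\dim\Gamma=d$. By Lemma 1, the $d$-dimensional part of $\Gamma$ is the graph of a holomorphic map $\chi$ on an open set $\Omega\subset G$. By (9),

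$$
|\chi|^2\le2\operatorname{Re}Q(\chi)+K(1+\tilde\Lambda)^2. \tag{12}
$$

Suppose that $s_1\in G\cap\partial\Omega$. On a small ball around $s_1$, the function $\tilde\Lambda$ is bounded. For large $M$, the function $1/(M+Q(\chi))$ then has positive real part on the part of the ball in $\Omega$, and tends to zero on $\partial\Omega$. Its extension by zero is holomorphic by (F1). Its real part attains its minimum at $s_1$, so it vanishes identically, a contradiction. Thus $\Omega=G$, and $\Gamma$ is the graph of $\chi$.

*Step 2: $\chi$ is affine.* Restrict all functions to a complex line through $0$. There, $\chi$ is holomorphic outside a discrete set. On a circle of small radius $r$ around a point of this set, $\tilde\Lambda=O(\log(1/r))$, and the mean of $Q(\chi)$ does not depend on $r$. By (12), the mean of $|\chi|^2$ is $O(\log^2(1/r))$. Parseval's identity shows that the Laurent series of $\chi$ has no negative powers. So $\chi$ is entire on the line.

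Next, average (12) over the disc of radius $R$. The mean value property and (F2e) show that the mean of $|\chi|^2$ is $O(R^2)$. Hence $\chi$ is affine on every line through $0$, and its Taylor series at $0$ has degree at most one.

The map $\chi$ sends a set of real points onto a real set of positive measure, so it is real and invertible. After a transformation (3), we may assume that $\chi$ is the identity. The indices then agree almost surely. By property 1, $\tilde f=\lambda f$ with $\lambda$ entire.

*Step 3: $\lambda$ is an exponential.* By (F2a), $\lambda$ has exponential type on every complex line through a real point. For real $u$, positivity of the baselines gives

$$
H(u):=\lim_{t\to+\infty}t^{-1}\log\lambda(tu)=\tilde h_y(u)-h_y(u),\qquad\forall y.
$$

By (F2d), $H(u)+H(-u)\ge0$.

The inner cell $C_1$ is a polytope, since it is cut out by hyperplanes separating it from the other cells. Each of its facets shares a $(d-1)$-dimensional piece with the closure of another cell $C_y$. Choose a unit vector $u$ that separates $\tilde C_1$ from $\tilde C_y$. Then

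$$
0\ge\tilde h_1(u)+\tilde h_y(-u)=\big[H(u)+H(-u)\big]+\big[h_1(u)+h_y(-u)\big].
$$

The second bracket is nonnegative because $C_1$ and $C_y$ touch. So both brackets vanish, and $u$ is the outer normal of the facet.

Fix $\theta_0\in\mathbb R^d$. The function $\zeta\mapsto f_1(\theta_0+\zeta u)$ is the Laplace transform of a bounded marginal density. Because of the facet, this density has a positive limit at its right endpoint $h_1(u)$. The same holds for $f_y$ in direction $-u$. The corresponding marginal densities of the second representation are bounded.

Apply Lemma 2 to $\lambda=\tilde f_1/f_1$ on the two right rays, and to $\lambda=\tilde f_y/f_y$ on the two left rays. Since $H(-u)=-H(u)$, the function $\lambda(\theta_0+\zeta u)e^{-H(u)\zeta}$ is bounded on all four. It is constant by (F2b).

Thus $\partial_u\log\lambda$ is constant on $\mathbb R^d$ for every facet normal $u$. These normals span $\mathbb R^d$, so $\lambda(\theta)=ce^{\langle\theta,\beta\rangle}$. By uniqueness of Laplace transforms, $\tilde\rho\,\mathbb 1_{\tilde C_y}$ is $c$ times the translate by $\beta$ of $\rho\,\mathbb 1_{C_y}$, for every $y$. This proves the equivalence. The statement on recoding follows as in the first paragraph of the proof of Theorem 2. □

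**Remark 4.** *For two separating codings, add to $\rho_0$ two independent perturbations, one for each coding. By conditioning, properties 1–3 hold almost surely for both. If $D$ is a polytope, such as a box, there is also almost surely no nontrivial symmetry. Indeed, only finitely many affine maps $S\ne\mathrm{id}$ preserve $D$. For each, take a small bump whose support is disjoint from its image. Changing its coefficient changes $\log\rho(Sv)-\log\rho(v)$ by a nonzero function that vanishes on an open set. So at most one value of that coefficient makes this expression affine.*

## 6 Estimation of the recoding

We return to $d=1$ and $k,\ell\ge3$, with $n$ independent subjects in each database.

### 6.1 Consistency with an unknown baseline

Let $\omega=(\rho,a,b)$ and $u\in(0,1)$. Denote by $\gamma_\omega(u)$ the table of $(Y,Z)$ under the unique $P_\theta$ for which $\mathbb P(Y=1)=u$, and by $p^A_\omega(u)$ its $Y$-marginal. Similarly, $p^B_\omega(u)$ is the distribution of $Z$ when $\mathbb P(Z=1)=u$. These functions extend continuously to $[0,1]$, with point masses at the endpoints.

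We write $\omega_j\to\omega$ if the cutpoints converge and $\int e^{\theta v}|\rho_j-\rho|\,dv\to0$ for every real $\theta$. Let $\mathcal K$ be a sequentially compact set of such triples. One example takes $\rho=e^{-v^2+g(v)}$ with $g$ bounded by $M$ and $M$-Lipschitz, and cutpoints in $[-M,M]$ that are at least $1/M$ apart within each scale.

Assume that the covariates take countably many values, each with positive probability. Let $\hat\mu^E_x$ be the frequency of $x$ in base $E$, and let $\hat p^E_x$ be the vector of outcome frequencies among these subjects. We define

$$
M_n(\omega)=\sum_{E\in\{A,B\}}\sum_x\hat\mu^E_x\,\big\|\hat p^E_x-p^E_\omega(\hat p^E_{x,1})\big\|_1,\qquad
\hat\omega_n\in\operatorname*{argmin}_{\mathcal K}M_n,\qquad
\hat\gamma_{n,x}=\gamma_{\hat\omega_n}(\hat p^A_{x,1}).
$$

**Theorem 4.** *Under the assumptions of Theorem 2, suppose that $\rho$ is not of the form (8) and that the true triple belongs to $\mathcal K$. Then, almost surely, $\hat\gamma_{n,x}$ converges for every $x$ to the distribution of $(Y^A,Z^A)$ given $X^A=x$.*

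*Proof.* Let $\omega_j\to\omega$. The cumulative probabilities $P_\theta(V\le\min(a_y,b_z))$ converge pointwise in $\theta$. They are monotone in $\theta$ with continuous limits, so they converge locally uniformly. The value of $\theta$ attached to each $u\in(0,1)$ therefore converges too. The cumulative sums of $\gamma_{\omega_j}(u)$ thus converge pointwise in $u$, and uniformly on $[0,1]$ by the same monotonicity argument. The same holds for $p^B_{\omega_j}$. In particular, $M_n$ attains its minimum.

Work on the almost sure event where all frequencies converge, and let $M_\infty$ be the population version of $M_n$. By Scheffé's lemma and the boundedness of the summands, $M_n(\omega_n)\to M_\infty(\omega)$ whenever $\omega_n\to\omega$, also along subsequences. Since $M_\infty$ vanishes at the true triple, it vanishes at every limit point of $\hat\omega_n$. Such a limit point reproduces both observed distributions. By Theorem 2 it gives the true tables, and compactness concludes the proof. □

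### 6.2 Finitely many covariate values

A rich index takes infinitely many values. Finitely many suffice when the baseline has finitely many parameters. Fix $r\ge2$ and consider

$$
\rho_\eta(v)=\exp\Big(-v^{2r}+\sum_{j=2}^{2r-2}\eta_jv^j\Big).
$$

Every baseline on $\mathbb R$ whose logarithm is a polynomial of degree $2r$ is brought to this form by exactly one transformation (3). The parameter $\omega=(\eta,a,b)$ has dimension $J=2r+k+\ell-5$.

**Theorem 5.** *Suppose that, in each database, the covariates take a finite number of values greater than $J$, each with positive probability. For Lebesgue-almost every $(\omega,\theta^A,\theta^B)$, no other parameter of this family gives the same observed distributions. For almost every such parameter, the maximum likelihood estimator over any compact neighbourhood of it is strongly consistent and asymptotically normal at rate $n^{-1/2}$. So is the resulting estimator of the recoding.*

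*Proof.* We use a dimension count in the manner of Sontag [22]. Parametrize each index value by the probability $u_i$ of the first category. Fix $\omega$ with both scales regular. If $\omega'\ne\omega$, Theorem 1 and the uniqueness of the normal form show that, for some base $E$ and category $y$, the analytic function

$$
e(\omega',u)=p^E_{\omega',y}(u)-p^E_{\omega,y}(u)
$$

does not vanish identically in $u$. If $\omega'$ reproduces the data, this function vanishes at the $m>J$ values $u_1,\dots,u_m$ of base $E$. There are then integers $j_i\ge0$ with

$$
\partial_u^{j_i}e(\omega',u_i)=0,\qquad\partial_u^{j_i+1}e(\omega',u_i)\ne0,\qquad i=1,\dots,m.
$$

For each choice of $(E,y,j_1,\dots,j_m)$, these conditions define a $J$-dimensional manifold of points $(\omega',u_1,\dots,u_m)$. Its projection to $(0,1)^m$ is null, and there are countably many choices. The set of non-identified parameters is $\sigma$-compact, so Proposition 1 and Fubini's theorem show that it is null.

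The map from the parameters to the observed conditional probabilities is analytic on a connected open set. If its derivative were nowhere injective, the constant rank theorem would give an open set of non-identified parameters. The derivative is therefore injective almost everywhere, and the Fisher information is nonsingular there. The remaining claims follow from likelihood theory for smooth multinomial models and the delta method [23]. □

## 7 Conclusions and perspectives

Under exponential tilting of a common baseline, recoding does not need common subjects, common covariates or assumption (1). The variation of the category probabilities within one database determines the shape of the baseline, and this shape places both scales on one axis. For regular ordinal scales and rich indices, this fails exactly when the baseline is a Gaussian density times a periodic function. For bounded latent vectors with separating codings and indices that have densities, it succeeds for almost every baseline without symmetry.

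These results depend on the tilting structure. In a location model $V=m(X)+W$ with unrestricted $m$, a common shift of $m$ and of the cutpoints is undetectable for every noise distribution. We have proved no rate in Theorem 4 and no uniformity in Theorem 5. We expect estimation to be difficult when the baseline is nearly Gaussian or the index varies little. Quantifying this, and evaluating the estimators numerically, are the next steps. It also remains open whether $d+2$ categories can suffice for a latent vector, as three do for a scalar.
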